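# Too Many Cooks: The Regret of Max-Value Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-value entropy search (MES) is a standard Bayesian optimization strategy that scores each point by averaging over $M$ posterior samples of the maximum value. It is commonly run with 10 or 100 samples, but a regret bound is known only for $M=1$. We determine its worst-case regret for every $M$ by viewing it as a randomized upper confidence bound algorithm whose multiplier is set by the smallest sample. For $M\ge2$, the Bayesian regret after $T$ rounds is $\widetilde O(T^{1-1/M}\gamma_T^{1/M})$, where $\gamma_T$ is the maximum information gain, and this is tight up to logarithmic factors. Thus MES converges for every fixed $M$, but each sample beyond the second makes its rate worse. The exponent $1-1/M$ is also exact for the squared exponential prior and for every nondegenerate prior on a finite set. On the latter, MES with infinitely many samples is inconsistent. The noise-aware variant GIBBON has the same worst-case rate, but attains $\widetilde O(\sqrt T)$ regret on these priors. Finally, occasionally coupling the samples restores $\widetilde O(\sqrt{T\gamma_T})$ regret in general, without biasing the Monte Carlo estimate.

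## 1 Introduction

*Bayesian optimization* is a sequential approach to maximizing an unknown function whose evaluations are expensive, such as the validation accuracy of a model or the yield of a chemical reaction. The learner places a *Gaussian process* (GP) prior on the function. In each *round*, it maximizes an *acquisition function* computed from the posterior and observes the function, usually with noise, at the chosen point. Its *cumulative regret* is the total shortfall of the queried values from the maximum. Its *inference regret* is the shortfall of the point it recommends at the end.

### 1.1 Confidence-bound strategies

GP-UCB [Srinivas et al., 2010] queries a maximizer of the posterior mean plus a multiple of the posterior standard deviation. Thompson sampling queries a maximizer of a posterior sample path. Both have Bayesian cumulative regret $\widetilde O(\sqrt{T\gamma_T})$ [Russo and Van Roy, 2014].

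The RandUCB algorithm of Vaswani et al. [2020] draws the confidence multiplier at random and shares it among all arms. Its analysis, which builds on Agrawal and Goyal [2013] and Kveton et al. [2019], shows that the multiplier needs to be optimistic only occasionally. The regret of the other rounds is charged to the optimistic ones, at a cost governed by the probability of optimism. Takeno et al. [2023] study random multipliers under GP priors.

### 1.2 Entropy search strategies

Entropy search [Hennig and Schuler, 2012] selects the query that is most informative about the maximizer. *Max-value entropy search* [Wang and Jegelka, 2017] targets the maximum value instead, and approximates the information by averaging a closed-form score over $M$ sampled maxima. GIBBON [Moss et al., 2021] modifies the score to account for observation noise.

The theory of these methods stops at one sample. Wang and Jegelka [2017] showed that MES with $M=1$ is GP-UCB with a random multiplier, and noted that the equivalence fails for $M>1$. Takeno et al. [2022] identified problems in their regret proof. Takeno et al. [2024] then proved a $\widetilde O(\sqrt{T\gamma_T})$ bound for $M=1$. The guarantee that Moss et al. [2021] give for GIBBON is likewise inherited from the one-sample case.

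Most experiments of Wang and Jegelka [2017], however, use $M=100$. Takeno [2026] lists guarantees for MES and its relatives as an open problem, with the one-sample variant as the exception. To our knowledge, even convergence was unknown for $M\ge2$.

There is empirical reason for caution. Nguyen et al. [2022] observed that MES over-exploits under noise. Takeno [2026] found that it often stalls at local optima, and remarked that drawing more samples makes a small sampled maximum more likely. For Thompson sampling, an under-dispersed sampling distribution is known to cause large regret [Phan et al., 2019].

## 2 Our Contribution

We settle the open problem for MES and GIBBON by applying the RandUCB viewpoint to the smallest of the $M$ samples. Section 3 explains why this sample determines an implicit confidence multiplier. If one sample reaches a given level with probability $q$, the smallest reaches it with probability $q^M$. All of our exponents come from this power.

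In Section 4, we treat general priors. We prove a $\widetilde O(T^{1-1/M}\gamma_T^{1/M})$ regret bound for every $M\ge2$ (Theorem 1), and a lower bound that matches it in both $T$ and $\gamma_T$ (Theorem 2). Both hold for a class of scores that contains those of MES and GIBBON. For inference regret, both also hold without noise on finite domains. We then show that making all samples equal with probability $\varepsilon$ gives regret $\widetilde O(\sqrt{T\gamma_T/\varepsilon})$ (Theorem 3).

In Section 5, we fix a standard prior. For the original score, the regret exponent is exactly $1-1/M$ under the squared exponential kernel and under every nondegenerate prior on a finite set. A weaker lower bound holds for Matérn kernels (Theorem 4). For GIBBON, the regret under the first two families is $\widetilde O(\sqrt T)$ for every fixed $M$ (Theorem 5).

## 3 MES as a Randomized UCB Algorithm

Let $f$ be a GP on $\mathcal X$ with known mean and with a kernel satisfying $0<v\le k(x,x)\le1$. Write $f^\star=\max_x f(x)$. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise. We allow two kinds of domain:

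- $\mathcal X$ is finite and $\lambda\ge0$.
- $\mathcal X=[0,1]^D$ and $\lambda>0$, the mean is continuous, and the kernel is Hölder continuous.

Let $\mathbf P_t$ and $\mathbf E_t$ denote conditioning on the history before round $t$. Let $\mu_t$ and $\sigma_t$ be the corresponding posterior mean and standard deviation, and let $\hat x_t$ maximize $\mu_t$. The cumulative, inference and best-query regrets are

$$R(T)=\sum_{t=1}^T\mathbf E[f^\star-f(x_t)],\qquad r(T)=\mathbf E[f^\star-f(\hat x_{T+1})],\qquad r_{\rm best}(T)=\mathbf E\Big[f^\star-\max_{t\le T}f(x_t)\Big].$$

The process $r_t:=\mathbf E_tf^\star-\max_x\mu_t(x)$ is a nonnegative supermartingale, and $r(T)=\mathbf E r_{T+1}$. Hence $r(T)$ is nonincreasing and

$$r(T)\le\frac1T\sum_{t=1}^T\mathbf Er_t\le\frac{R(T)}T.\tag{1}$$

Clearly $r_{\rm best}(T)\le R(T)/T$ as well.

We measure the complexity of the prior by $V_T:=\sup\sum_{t\le T}\sigma_t(x_t)^2\le T$, where the supremum is over query sequences. For $\lambda>0$, this is the maximum information gain up to constants: $2\lambda\gamma_T\le V_T\le2\gamma_T/\ln(1+1/\lambda)$ [Srinivas et al., 2010, Lemmas 5.3 and 5.4].

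Throughout, $\xi$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $z_+=\max\{z,0\}$.

### 3.1 The score

In round $t$, MES draws $M$ independent posterior paths $f_{t,1},\dots,f_{t,M}$ and computes their maxima $Y_{t,1},\dots,Y_{t,M}$. It then queries

$$x_t\in\arg\max_x\alpha_t(x),\qquad \alpha_t(x)=\frac1M\sum_{m=1}^M h\Big(\frac{Y_{t,m}-\mu_t(x)}{\sigma_t(x)},\ \sigma_t(x)\Big).\tag{2}$$

Points with $\sigma_t(x)=0$ have $\alpha_t(x)=0$, and ties are broken by any measurable rule. By $M=\infty$ we mean that the average in (2) is replaced by its expectation.

Let $\rho=\phi/\Phi$. The original score of Wang and Jegelka [2017] is

$$h(z,\sigma)=g(z):=\tfrac12z\rho(z)-\ln\Phi(z).$$

The score of sequential GIBBON is

$$h(z,\sigma)=-\frac12\ln\Big(1-\frac{\sigma^2}{\sigma^2+\lambda}\,\tau(z)\Big),\qquad\tau(z):=\rho(z)(z+\rho(z)).$$

We call a continuous score *admissible* if there is a $\kappa\ge1$ such that, for all $\sigma\in(0,1]$,

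$$h(z,\sigma)\ge\sigma^2e^{-z_+^2}/\kappa\quad(z\in\mathbb R),\qquad\qquad h(z,\sigma)\le\kappa e^{-z^2/4}\quad(z\ge0).\tag{3}$$

We call it *noise-aware* if also $h(z,\sigma)\le\kappa\sigma^2$ for all $z$. Appendix A verifies that both scores are admissible, and that GIBBON's is noise-aware when $\lambda>0$. Below, "MES" refers to rule (2) with the stated score.

### 3.2 The implied multiplier

Define the largest confidence bound with multiplier $z$, the smallest sampled maximum, and the *implied multiplier* by

$$U_t(z):=\max_x\{\mu_t(x)+z\sigma_t(x)\},\qquad Y_t:=\min_mY_{t,m},\qquad Z_t:=\frac{Y_t-\mu_t(x_t)}{\sigma_t(x_t)}.$$

To see the connection with RandUCB, take the score $g$, which is positive and decreasing, and let $\lambda>0$. Put $Z_t^\circ=\min_x(Y_t-\mu_t(x))/\sigma_t(x)$, so that $U_t(Z_t^\circ)=Y_t$. RandUCB with multiplier $Z_t^\circ$ would query a point attaining this minimum. That point has acquisition value at least $g(Z_t^\circ)/M$, whereas $\alpha_t(x_t)\le g(Z_t)$. Therefore

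$$g(Z_t^\circ)/M\le g(Z_t)\le g(Z_t^\circ),\qquad\quad\mathbf P_t(Z_t^\circ>z)=\mathbf P_t\big(f^\star>U_t(z)\big)^M.$$

Since $g$ decays at a Gaussian rate, the factor $M$ changes the multiplier very little. The power $M$ matters much more. It turns a tail of $e^{-z^2/2}$ into $e^{-Mz^2/2}$, so large multipliers become rare.

## 4 General Priors

For a function $u$, let $\|u\|_t=\sup_x|u(x)|/\sigma_t(x)$, with $0/0=0$. Let $w_T$ be an upper bound on $\mathbf E_t\|f-\mu_t\|_t$ over all histories and all $t\le T$. One may take $w_T=\sqrt{2\ln(2|\mathcal X|)}$ on a finite set and $w_T=O(\sqrt{\ln T})$ on the cube (Appendix A).

Let $s_0=\min\{1/T,\sqrt{v\lambda/(\lambda+T)}\}$ if $\lambda>0$, and $s_0=1/T$ if $\lambda=0$. Define

$$b:=w_T+\sqrt{2\ln(MT^2)},\qquad B:=2b+2\sqrt{\ln(\kappa^2M/s_0^2)}.$$

For a fixed prior and score, $B=O(\sqrt{\ln(MT)})$. These quantities appear only in the analysis.

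### 4.1 Regret of MES

**Theorem 1** (Regret with $M$ samples). *Let $T\ge2$, $M<\infty$ and $p=\max\{M,2\}$. Let $\Lambda=2\sqrt{\ln T}$ if $M=2$, and $\Lambda=2$ otherwise. With any admissible score, MES satisfies*

$$r(T)\le3\Lambda B\Big(\frac{V_T+1}T\Big)^{1/p}.$$

*If $\lambda>0$, it also satisfies*

$$R(T)\le5\Lambda B\,T^{1-1/p}(V_T+1)^{1/p}.$$

*Proof.* Theorem 6 in Appendix B covers every sampling scheme for which $\mathbf P_t(Y_t>y)\ge\varepsilon\,\mathbf P_t(f^\star>y)^n$ at all levels $y$. Independent samples satisfy this with $\varepsilon=1$ and $n=M$. ∎

In particular, the regret is sublinear for every fixed $M$ whenever $\lambda>0$ and $\gamma_T=O(T^{1-c})$ for some $c>0$. This includes finite domains, the squared exponential kernel, and Matérn kernels with $\nu>1$. In the first two cases $\gamma_T$ is polylogarithmic [Srinivas et al., 2010, Theorem 5].

The regret theorem for RandUCB does not apply here directly, because it needs a uniform lower bound on the probability of optimism. If $f^\star$ lies at the upper $q$-quantile of its posterior, then $Y_t$ exceeds it with probability $q^M$, which can be arbitrarily small. Theorem 6 therefore carries out the charging argument separately at each level and integrates over the levels.

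### 4.2 A matching lower bound

**Theorem 2** (Worst-case lower bound). *Fix $\lambda\in[0,1]$ and an admissible score, and let $T$ be sufficiently large. For every integer $1\le K\le T$ and every $M\in\{2,3,\dots,\infty\}$, there is a prior on a finite set with $\ln|\mathcal X|=O(\ln T)$, $v=T^{-2}$ and $V_T=O(K\ln^2T)$ under which*

$$\min\{r(T),\ r_{\rm best}(T),\ R(T)/T\}\ \ge\ \frac c{\sqrt{\ln T}}\Big(\frac KT\Big)^{1/M}.$$

*Here $c>0$ is an absolute constant, and $1/\infty=0$.*

The proof is in Appendix C. The prior contains many nearly worthless decoys, one of which is always fresh and attractive to the score. It also contains $K$ blocks that, with a small total probability $q$, hide a better value. MES enters a new block only when all of its samples are large. For $q$ of order $(K/T)^{1/M}$, this happens too rarely.

So Theorem 1 is tight up to logarithmic factors. Since $\lambda=0$ is allowed, the slow rate cannot be attributed only to the treatment of noise in the score. Taking $K=1$, $\lambda>0$ and $M\ge\ln T$ gives regret $\Omega(T/\sqrt{\ln T})$ on a prior where one sample gives $\widetilde O(\sqrt T)$.

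### 4.3 Coupling the samples

RandUCB secures its guarantee by placing mass $\varepsilon$ on an optimistic multiplier. A similar device repairs MES. In each round of *$\varepsilon$-coupled MES*, with probability $\varepsilon$ all $M$ paths are copies of one posterior draw, and otherwise they are independent. Every path still has the posterior law, so $\mathbf E_t\alpha_t(x)$ is unchanged.

**Theorem 3** (Regret with coupled samples). *Let $T\ge2$, $M<\infty$, $\lambda>0$ and $\varepsilon\in(0,1]$. With any admissible score, $\varepsilon$-coupled MES satisfies*

$$R(T)\le10B\sqrt{T(V_T+1)/\varepsilon}.$$

*Proof.* We have $\mathbf P_t(Y_t>y)\ge\varepsilon\,\mathbf P_t(f^\star>y)$. Apply Theorem 6 with $n=1$. ∎

This bound counts all rounds, including those in which ordinary MES is run.

## 5 Standard Priors

The prior in Theorem 2 depends on $T$. We now fix $\lambda>0$ and one of the following priors, and let $T\to\infty$.

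- **(F)** The domain is finite with $|\mathcal X|\ge2$, and the covariance matrix is positive definite.
- **(SE)** The domain is $[0,1]^D$, the mean is zero, and $k(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$.
- **(Mat)** The domain is $[0,1]^D$, the mean is zero, and $k$ is a unit-variance Matérn kernel of smoothness $\nu>D$.

Put $\vartheta=0$ for (F) and (SE), and $\vartheta=D/(2\nu)<1/2$ for (Mat). Both results of this section use the next lemma, proved in Appendix D. It says that the standardized posterior behaves like a small number of Gaussian variables.

**Lemma 1.** *For all large $T$, all $t\le T$ and every history, $\mathcal X$ can be partitioned into at most $N_T$ cells $C$ satisfying*

$$\mathbf E_t\zeta_C\le\frac1{\ln T},\qquad\text{where}\quad\zeta_C:=\sup_{x\in C}\frac{f(x)-\mu_t(x)}{\sigma_t(x)}.$$

*Here $N_T=|\mathcal X|$ for (F), $N_T=(\ln T)^{O(1)}$ for (SE), and $N_T=T^{\vartheta+o(1)}$ for (Mat).*

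### 5.1 Regret of the original score

**Theorem 4** (Regret exponent under a fixed prior). *Run MES with the score $g$ and $M\in\{2,3,\dots,\infty\}$.*

*(a) Under each of the three priors,*

$$\limsup_{T\to\infty}\frac{\ln R(T)}{\ln T}\ge1-\frac1M-\vartheta.$$

*If $M<\infty$, then also*

$$\limsup_{T\to\infty}\frac{\ln r(T)}{\ln T}\ge-\frac1M-\vartheta.$$

*Under (F) and (SE), both statements hold with equality.*

*(b) Under (F) with $M=\infty$, we have $\inf_Tr(T)>0$, and hence $R(T)=\Omega(T)$.*

For example, with 100 samples and a squared exponential prior, the regret exponent is $0.99$. This holds in every dimension, for every length scale, and at every positive noise level. The statement is asymptotic, so it is compatible with good performance over short horizons.

The proof, in Appendix E, is by contradiction. If the inference regret decayed faster, then eventually no implied multiplier would be large enough to select a clearly suboptimal point. The queries would concentrate so quickly that part of $f$ would remain unknown forever, and the inference regret would not vanish at all.

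### 5.2 Regret of noise-aware scores

**Theorem 5.** *Under (F) or (SE), MES with a noise-aware score and any fixed $M<\infty$ satisfies*

$$R(T)=O\big(N_TB^3\sqrt{MTV_T}\big)=\widetilde O(\sqrt T).$$

*In particular, this holds for GIBBON.*

The proof is in Appendix F. A noise-aware score loses interest in points whose variance is small, and this eventually drives it away from a local optimum. The factor $N_T$ grows rapidly with the dimension, which is why the result is compatible with Theorem 2.

## 6 Conclusion

MES behaves like a randomized UCB algorithm that is optimistic only when all of its samples are. This viewpoint gives its worst-case regret for every number of samples, its exact regret exponent under two standard families of priors, and a simple repair.

Our results concern rule (2) with exact posterior samples of the maximum. They do not cover the Gumbel approximation or the clipping of samples used in some implementations. They also make no claim about maximizing the true mutual information, which (2) only approximates even when $M=\infty$. For a fixed Matérn prior, a gap remains between Theorems 1 and 4.

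## A Preliminaries

**Standard inequalities.** Let $S$ be the supremum of an almost surely bounded, separable, centered Gaussian process with variances at most one. We use two results [Adler and Taylor, 2007, Theorems 2.1.1 and 1.3.3].

- *Gaussian concentration:* $\mathbf P(S>\mathbf ES+u)\le e^{-u^2/2}$ for $u\ge0$.
- *Dudley's inequality:* $\mathbf ES\le C\int_0^{\rm diam}\sqrt{\ln N(u)}\,du$. Here $C$ is absolute, and the diameter and covering numbers $N(u)$ refer to the $L^2$ distance of the process.

We also use *Ville's inequality*: a nonnegative supermartingale satisfies $\mathbf P(\sup_{t\ge n}X_t>u)\le\mathbf EX_n/u$.

**The posterior in feature space.** Write $k(x,x')=\langle k_x,k_{x'}\rangle$ for a feature map into a real Hilbert space. For $\lambda>0$ and $t\le T$, the posterior covariance is $\langle k_x,\Sigma_tk_{x'}\rangle$, where

$$\Sigma_t=\Big(I+\frac1\lambda\sum_{s<t}k_{x_s}\otimes k_{x_s}\Big)^{-1},\qquad\frac\lambda{\lambda+T}I\preceq\Sigma_t\preceq I.$$

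Thus $\sigma_t(x)\ge\sqrt{v\lambda/(\lambda+T)}\ge s_0$. Put $\psi_t(x)=\Sigma_t^{1/2}k_x/\sigma_t(x)$, which is a unit vector. The $L^2$ distance of the process $(f-\mu_t)/\sigma_t$ is

$$\|\psi_t(x)-\psi_t(x')\|\le\frac{2\|k_x-k_{x'}\|}{\sigma_t(x)}=O(\sqrt T)\,\|k_x-k_{x'}\|.\tag{4}$$

For a Hölder kernel on the cube, this gives $\ln N(u)=O(\ln(2T/u))$ for $u\le2$. Dudley's inequality then yields $w_T=O(\sqrt{\ln T})$.

**The original score.** Differentiation gives

$$g'(z)=-\tfrac12\rho(z)\big(1+z^2+z\rho(z)\big)=-\tfrac12\rho(z)\,\mathbf E[(z-\xi)^2\mid\xi\le z]<0.$$

For $z\ge0$, enclosing a square in a disc gives $\mathbf P(|\xi|\le z)^2\le1-e^{-z^2}$, and hence $\Phi(-z)\ge e^{-z^2}/4$. Using also $\Phi(z)\ge1/2$, we get

$$e^{-z^2}/4\le\Phi(-z)\le g(z)\le z\phi(z)+2\Phi(-z)\qquad(z\ge0).\tag{5}$$

Together with monotonicity, this proves (3). For $z<0$ we have $g(z)\le-\ln\Phi(z)\le z^2+\ln4$, so $\mathbf Eg(\xi)^2<\infty$.

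**The GIBBON score.** The function $\tau(z)=1-\operatorname{Var}(\xi\mid\xi\le z)$ takes values in $(0,1)$ and is decreasing [Sampford, 1953], with $\tau(0)=2/\pi$. Hence $\tau(z)\ge\phi(z_+)^2$, and

$$h(z,\sigma)\ge\frac{\sigma^2\tau(z)}{2(1+\lambda)}\ge\frac{\sigma^2e^{-z_+^2}}{4\pi(1+\lambda)}.$$

For $z\ge0$, we have $\tau(z)\le2/\pi$, so $h\le-\frac12\ln(1-\tau(z))\le\tau(z)\le2(z+1)\phi(z)$. This proves (3). If $\lambda>0$, then $h\le\frac12\ln(1+\sigma^2/\lambda)\le\sigma^2/(2\lambda)$, so the score is noise-aware.

## B A Regret Bound for General Sampling Schemes

**Theorem 6** (Generic regret bound). *Let $T\ge2$ and $M<\infty$, and use rule (2) with an admissible score. Suppose that, given the history, the tuple of sampled paths is independent of $f$ and each path has the posterior law. Suppose also that, for some $\varepsilon\in(0,1]$ and some integer $n\ge1$,*

$$\mathbf P_t(Y_t>y)\ge\varepsilon\,\mathbf P_t(f^\star>y)^n\qquad\text{for all }y\in\mathbb R\text{ and }t\le T.\tag{6}$$

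*Let $p=\max\{n,2\}$. Let $\Lambda=2\sqrt{\ln T}$ if $n=2$, and $\Lambda=2$ otherwise. Put $\Theta=((V_T+1)/(\varepsilon T))^{1/p}$. Then $r(T)\le3\Lambda B\Theta$. If $\lambda>0$, then also $R(T)\le5\Lambda B\Theta T$.*

The proof measures both $f^\star$ and $Y_t$ from a pessimistic baseline, a device also used by Zanette et al. [2020]. It rests on two lemmas. Let $\zeta_t=\max_m\|f_{t,m}-\mu_t\|_t$, and let $x_t'$ maximize a sampled path whose maximum is $Y_t$.

**Lemma 2.** *We have $U_t(-\zeta_t)\le Y_t\le\mu_t(x_t')+\zeta_t\sigma_t(x_t')$. If $\sigma_t(x_t')\ge s_0$, then $\sigma_t(x_t)>0$ and $Z_t\le B+2(\zeta_t-b)_+$.*

**Lemma 3.** *Let $W$ and $W'$ take values in $[0,1]$, with $\mathbf P(W'>s)\ge\varepsilon\,\mathbf P(W>s)^n$ for all $s\in[0,1)$. Then $\mathbf EW\le1/T+\Lambda\,(\mathbf E[W'^2]/\varepsilon)^{1/p}$.*

We derive the theorem first and return to the lemmas afterwards.

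*Proof of Theorem 6.* Gaussian concentration and a union bound give $\mathbf P_t(\zeta_t>b+u)\le T^{-2}e^{-u}$ for $u\ge0$. Therefore

$$\mathbf P_t(\zeta_t>b)\le T^{-2},\qquad\mathbf E_t(\zeta_t-b)_+\le T^{-2}.\tag{7}$$

The same bounds hold for $\zeta_t^f:=\|f-\mu_t\|_t$. Define the baseline $L_t=U_t(-b)$, and set

$$W_t=\min\Big\{1,\frac{(f^\star-L_t)_+}{2b}\Big\},\qquad W_t'=\min\Big\{1,\frac{(Y_t-L_t)_+}{2b}\Big\}.$$

At a maximizer $x^\star$ of $f$, we have $L_t\ge\mu_t(x^\star)-b\sigma_t(x^\star)$. Thus $f^\star-L_t\le\zeta_t^f+b$, which implies

$$f^\star-L_t\le2bW_t+(\zeta_t^f-b)_+.\tag{8}$$

Next we bound $W_t'$. Suppose that $\zeta_t\le b$, and apply Lemma 2.

- If $\sigma_t(x_t')\ge s_0$, then $Y_t-L_t\le(Z_t+b)\sigma_t(x_t)\le2B\sigma_t(x_t)$.
- Otherwise, $Y_t-L_t\le2b\sigma_t(x_t')\le2b/T$.

So in all cases $W_t'^2\le(B/b)^2\sigma_t(x_t)^2+T^{-2}+\mathbf 1\{\zeta_t>b\}$. By (7),

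$$\sum_{t=1}^T\mathbf E[W_t'^2]\le(B/b)^2(V_T+1).$$

By (6), Lemma 3 applies to $(W_t,W_t')$ given the history. Jensen's inequality over histories and rounds gives

$$\frac1T\sum_{t=1}^T\mathbf EW_t\le\frac1T+\Lambda(B/b)^{2/p}\Theta\le\frac1T+\Lambda\frac Bb\Theta.$$

Note that $B\ge2b\ge3$, $\Lambda\ge1$ and $\Theta\ge T^{-1/2}$. Combining the last display with (7) and (8), we obtain

$$\frac1T\sum_{t=1}^T\mathbf E[f^\star-L_t]\le2\Lambda B\Theta+\frac BT+\frac1{T^2}\le3\Lambda B\Theta.\tag{9}$$

Since $L_t\le\max_x\mu_t(x)$, the bound on $r(T)$ follows from (1).

Now let $\lambda>0$, so that $\sigma_t\ge s_0$ everywhere. Since $\sigma_t\le1$, Lemma 2 gives

$$L_t-Y_t\le(\zeta_t-b)_+,\qquad Y_t-\mu_t(x_t)\le B\sigma_t(x_t)+2(\zeta_t-b)_+.\tag{10}$$

The query $x_t$ is independent of $f$ given the history, so $\mathbf Ef(x_t)=\mathbf E\mu_t(x_t)$. Also, $\sum_t\sigma_t(x_t)\le\sqrt{TV_T}$ by the Cauchy–Schwarz inequality. Hence (7), (9) and (10) yield

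$$R(T)/T\le3\Lambda B\Theta+B\sqrt{V_T/T}+3T^{-2}\le5\Lambda B\Theta.$$

The last step uses $\sqrt{V_T/T}\le(V_T/T)^{1/p}\le\Theta$. ∎

*Proof of Lemma 2.* Every sampled path lies between $\mu_t-\zeta_t\sigma_t$ and $\mu_t+\zeta_t\sigma_t$, which gives the first claim.

Suppose that $\sigma_t(x_t')\ge s_0$. Keeping only the term of the smallest sample in (2), we get from (3) that

$$\alpha_t(x_t)\ge\alpha_t(x_t')\ge\frac{s_0^2e^{-\zeta_t^2}}{\kappa M}>0.$$

In particular, $\sigma_t(x_t)>0$. If $Z_t<0$, there is nothing more to prove. Otherwise, every standardized sample at $x_t$ is at least $Z_t\ge0$, so $\alpha_t(x_t)\le\kappa e^{-Z_t^2/4}$. Comparing the two bounds gives

$$Z_t\le2\zeta_t+2\sqrt{\ln(\kappa^2M/s_0^2)}=B+2(\zeta_t-b).\qquad∎$$

*Proof of Lemma 3.* Let $G(s)=\mathbf P(W>s)$ and $Q=\mathbf E[W'^2]/\varepsilon$. The hypothesis gives $\int_0^12sG(s)^n\,ds\le Q$.

If $n=1$, then $\mathbf EW\le\sqrt{\mathbf E[W^2]}\le\sqrt Q$. If $n\ge2$, Hölder's inequality gives, for any $\delta\in[0,1)$,

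$$\mathbf EW\le\delta+\int_\delta^1G(s)\,ds\le\delta+Q^{1/n}\Big(\int_\delta^1(2s)^{-1/(n-1)}ds\Big)^{1-1/n}.$$

For $n=2$, take $\delta=1/T$, so that the last integral is $\frac12\ln T$. For $n\ge3$, take $\delta=0$, so that it is at most $2$. ∎

## C The Worst-Case Lower Bound

This appendix proves Theorem 2. All inequalities are for sufficiently large $T$, with a threshold depending only on $\kappa$. Set

$$d=\lceil200\ln T\rceil,\qquad q=\frac1{128}\Big(\frac KT\Big)^{1/M},\qquad y_0=\frac{\sqrt{6\ln T}}T,\qquad\delta=\frac1{\sqrt{\ln T}}.$$

Note that $q\ge q/K\ge1/(128T)$.

### C.1 The prior

The domain consists of $T$ *decoy pairs* and $K$ *blocks*. The two points of pair $j$ have values $\pm\xi_j/T$. Block $i$ has one point for each $u\in\{-1,1\}^d$, with value

$$f(i,u)=-a+\frac1{\sqrt2}\Big(\theta_{i,0}+\frac1{\sqrt d}\sum_{l=1}^du_l\theta_{i,l}\Big).$$

All $\xi_j$ and $\theta_{i,l}$ are independent standard normals. Let $\pi_y$ be the probability that the maximum over one block exceeds $y$. We choose $a$ so that $\pi_0=q/K$.

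The block maximum is $-a+(\theta_{i,0}+d^{-1/2}\sum_l|\theta_{i,l}|)/\sqrt2$. It has mean $\sqrt{d/\pi}-a$ and variance at most one. Since $\pi_0<3/4$, Chebyshev's inequality forces $a\ge\sqrt{d/\pi}-2$. Hence $a\ge\sqrt{40\ln T}$.

The prior variances lie in $[T^{-2},1]$, and $|\mathcal X|=2T+K2^d$. Queries to decoys contribute at most $1/T$ to $V_T$. The blocks form a linear model with unit feature vectors in dimension $K(d+1)$. Posterior variances increase with $\lambda$, so it suffices to bound their contribution for $\lambda=1$. The elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11] bounds it by $2K(d+1)\ln(1+T)$. Thus $V_T=O(K\ln^2T)$.

We will also need

$$\pi_\delta\ge\pi_0/e^3.\tag{11}$$

To prove this, note that $\pi_\delta$ is the probability that the block maximum exceeds zero when the mean of $\theta_{i,0}$ is shifted to $-\sqrt2\delta$. Under the shifted law, the likelihood ratio of the original law has $j$th moment $e^{j(j-1)\delta^2}$. Hölder's inequality gives $\pi_0\le e^{(j-1)\delta^2}\pi_\delta^{1-1/j}$ for $j>1$. Taking $j=1+\ln T$ gives $\pi_\delta\ge(\pi_0/e)^{1+1/\ln T}$. Since $\pi_0/e\ge T^{-2}$, (11) follows.

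### C.2 Bounding the number of visited blocks

Fix a round $t\le T$. Every sampled maximum is nonnegative, because the decoys come in opposite pairs. A point in an unvisited block has posterior mean $-a$ and variance one. By (3), its acquisition value is at most $\kappa e^{-a^2/4}\le\kappa T^{-10}$.

Let $F_t$ be the fraction of sampled maxima that are at most $y_0$. For $M=\infty$, let $F_t=\mathbf P_t(f^\star\le y_0)$. Some decoy pair is still unvisited, and its points have posterior mean zero and standard deviation $1/T$. By (3), their acquisition value is at least

$$F_t\,T^{-2}e^{-6\ln T}/\kappa=F_tT^{-8}/\kappa.$$

So MES can enter an unvisited block only if $F_t\le\kappa^2T^{-2}<1/T$.

Let $q_t=\mathbf P_t(f^\star>y_0)$. This is a martingale, and a union bound gives $q_1\le K\pi_0+2T^{-2}\le2q$. By Ville's inequality, the event

$$E=\{q_t\le8q\text{ for all }t\le T+1\}$$

has probability at least $3/4$. Call a round *quiet* if $q_t\le8q$, and note that $8q\le1/16$. In a quiet round, the conditional probability of entering an unvisited block is at most $K/(16T)$:

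- If $M\le T$, then $F_t<1/T$ requires all samples to exceed $y_0$. This has probability at most $(8q)^M\le K/(16T)$.
- If $T<M<\infty$, it requires at least half of them to do so. This has probability at most $2^M16^{-M/2}\le2^{-T}$.
- If $M=\infty$, it is impossible.

The expected number of blocks first entered in quiet rounds is therefore at most $K/16$. By Markov's inequality, this number is below $K/2$ with probability at least $7/8$. So with probability at least $5/8$, the event $E$ holds and fewer than $K/2$ blocks have been visited after $T$ rounds.

### C.3 Bounding the regret

Condition on such a history. Let $A_1$ be the maximum of $f$ over the unvisited blocks, and let $A_0$ be the maximum over the rest of the domain. These are independent under the posterior, and the unvisited blocks retain their prior law. Hence

$$\mathbf P_{T+1}(A_0\le y_0)\ge1-q_{T+1}\ge\frac{15}{16},\qquad\mathbf P_{T+1}(A_1>\delta)\ge1-(1-\pi_\delta)^{K/2}\ge\frac{K\pi_\delta}4\ge\frac q{4e^3}.$$

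Since $y_0\le\delta/2$, it follows that

$$\mathbf E_{T+1}[f^\star-A_0]\ge\frac{15}{128e^3}\,q\delta.$$

Every queried point has value at most $A_0$. So does $\hat x_{T+1}$, because points in unvisited blocks have negative posterior mean, while some decoy has nonnegative posterior mean. Also, $f^\star\ge A_0$ on every history. Thus $r(T)$ and $r_{\rm best}(T)$ are both at least $\frac58\cdot\frac{15}{128e^3}q\delta$. The bound on $R(T)$ follows from (1). ∎

## D Partitioning the Domain

This appendix proves Lemma 1. Sign patterns have been used to cover normalized squared exponential features in [PW-UCB, Appendix A.2]. We give a version of that argument which also handles Matérn kernels.

We use the following bound [Warren, 1968; Pollack and Roy, 1993]. There is an absolute constant $C$ such that $m$ real polynomials of degree at most $n\ge1$ in $D$ variables realize at most $(Cmn)^D$ sign vectors in $\{-,0,+\}^m$.

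Under (F), take singleton cells. Under (SE) and (Mat), the map $x\mapsto k_x$ is Lipschitz, so $\psi_t$ is $O(\sqrt T)$-Lipschitz by (4). Let $\delta=(\ln T)^{-2}$. If $\psi_t(C)$ has diameter at most $\delta$, Dudley's inequality gives

$$\mathbf E_t\zeta_C=O(\delta\sqrt{\ln T})\le1/\ln T.$$

It remains to find a small partition into cells of this diameter.

**Partitioning a cube with nearly polynomial features.** Suppose that, uniformly on a cube,

$$\|k_x-c(x)P(x)\|=o(\delta/\sqrt T),\tag{12}$$

where $c(x)>0$ is a scalar and $P$ is a polynomial of degree at most $n$ with coefficients in the feature space. Let $\tilde\psi(x)$ be the unit vector in the direction of $\Sigma_t^{1/2}P(x)$. As in (4), we have $\|\psi_t(x)-\tilde\psi(x)\|\le\delta/4$ for large $T$.

The coefficients of $\Sigma_t^{1/2}P$ span a space of dimension $n'\le(n+1)^D$. In an orthonormal basis of this space, $\tilde\psi$ has coordinates $P_i/(\sum_jP_j^2)^{1/2}$, where the $P_i$ are real polynomials of degree at most $n$.

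Let $J=\lceil2\sqrt{n'}/\delta\rceil$. Partition the cube according to the signs of

$$P_i\qquad\text{and}\qquad P_i^2-(l/J)^2\sum_jP_j^2\qquad(1\le i\le n',\ 1\le l\le J).$$

On each cell, every coordinate of $\tilde\psi$ varies by at most $1/J$. So the image of the cell has diameter at most $\delta/2$ under $\tilde\psi$, and at most $\delta$ under $\psi_t$. There are $O((nn'J)^D)$ cells, which is polylogarithmic in $T$ if $n=O(\ln T)$.

**The squared exponential kernel.** Use the features

$$k_x=\Big(e^{-\|x\|^2/2\ell^2}\frac{x^\beta}{\ell^{|\beta|}\sqrt{\beta!}}\Big)_{\beta\in\mathbb N^D}.\tag{13}$$

Dropping the coordinates with $|\beta|>n$ incurs squared error at most $(D/\ell^2)^{n+1}/(n+1)!$. For $n=\lceil\ln T\rceil$, this decays faster than any power of $T$. So (12) holds on the whole domain.

**The Matérn kernel.** Represent $k_x$ by the function $\omega\mapsto e^{i\langle\omega,x\rangle}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. Fix $1<\nu''<\nu'<\nu$. The spectral density is $O(\|\omega\|^{-2\nu-D})$, so it has a finite moment of order $2\nu'$.

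The Taylor polynomial of $e^{iy}$ of degree $\lfloor\nu'\rfloor$ has error at most $2|y|^{\nu'}$. Consequently, on a cube of side $s$, the map $k_x$ is within $O(s^{\nu'})$ of a polynomial of that degree. Cubes of side at most $T^{-1/(2\nu'')}$ therefore satisfy (12). This gives $T^{D/(2\nu'')}(\ln T)^{O(1)}$ cells in total. Since $\nu''$ can be arbitrarily close to $\nu$, the lemma follows. ∎

## E The Regret Exponent of the Original Score

This appendix proves Theorem 4. Here "eventually" means almost surely for all sufficiently large $t$.

Let $\Delta_t(x)=\mu_t(\hat x_t)-\mu_t(x)\ge0$, and let $d_t(x)$ be the posterior standard deviation of $f(x)-f(\hat x_t)$. Since $f^\star-f(\hat x_t)\ge(f(x)-f(\hat x_t))_+$, every $x$ satisfies

$$r_t\ge\mathbf E_\xi\big(d_t(x)\xi-\Delta_t(x)\big)_+.\tag{14}$$

For $M=\infty$, we also use the following bound, valid for all $x$ and $z$:

$$\alpha_t(x)\le g(z)+\sqrt{\mathbf Eg(\xi)^2}\ \sqrt{\mathbf P_t\big(f^\star\le\mu_t(x)+z\sigma_t(x)\big)}.\tag{15}$$

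Indeed, off the displayed event the score is at most $g(z)$. On it, we use $f^\star\ge f(x)$, the monotonicity of $g$, and the Cauchy–Schwarz inequality.

The first lemma below limits how much MES explores. The second says that consistency requires unending exploration, in the spirit of Lai and Robbins [1985].

**Lemma 4.** *Let $1/M+\vartheta<a'<1$ and $z_t=\sqrt{2a'\ln t}$. Then, eventually,*

$$\Delta_t(x_t)\le z_t\sigma_t(x_t)+2\sqrt{\ln t}\;\sigma_t(\hat x_t).$$

**Lemma 5.** *If $r(T)\to0$, then almost surely every nonconstant function $u$ in the reproducing kernel Hilbert space (RKHS) of $k$ satisfies $\sum_tu(x_t)^2=\infty$.*

We again deduce the theorem first.

*Proof of Theorem 4(a).* The matching upper bounds under (F) and (SE) follow from Theorem 1 when $M<\infty$. When $M=\infty$, they follow from $R(T)\le2T\,\mathbf E\sup|f|$.

Suppose that one of the lower bounds fails. By (1), there is then an $a\in(1/M+\vartheta,1)$ with $r(T)\le T^{-a}$ for all large $T$. Moreover, $R(T)/T$ decays polynomially. This holds by Theorem 1 if $M<\infty$, and by our supposition if $M=\infty$. Fix $a'\in(1/M+\vartheta,a)$, and choose $\eta>0$ so small that

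$$3\eta<a-a',\qquad R(T)/T+\sqrt{V_T/T}=O(T^{-4\eta}).$$

**Step 1: the posterior concentrates near the optimum.** Write $\bar f_t=\mathbf E_tf^\star$, and define

$$\Psi_t=\min_x\{\bar f_t-\mu_t(x)+\sigma_t(x)\}.$$

For each $x$, the expression in braces is a nonnegative supermartingale, so $\Psi_t$ is one too. Evaluating it at $x_t$ and averaging over rounds gives

$$\mathbf E\Psi_n\le R(n)/n+\sqrt{V_n/n}=O(n^{-4\eta}).$$

At the minimizing point $x$, we have $\mathbf E_n|f^\star-\mu_n(x)|\le\Psi_n$. Hence $\mathbf E|f^\star-\bar f_n|\le2\mathbf E\Psi_n$. Markov's inequality and Doob's maximal inequality for the martingale $(\bar f_t-\bar f_n)_{t\ge n}$ give

$$\mathbf P\Big(\sup_{t\ge n}|f^\star-\bar f_t|>2s\Big)\le4\,\mathbf E\Psi_n/s.$$

Apply this with $s=n^{-7\eta/2}$. Also apply Ville's inequality to $\Psi_t$ at level $n^{-7\eta/2}$, and to $r_t$ at level $n^{-a+\eta/2}$. Each failure probability is $O(n^{-\eta/2})$, which is summable over powers of two. By the Borel–Cantelli lemma, eventually

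$$r_t\le t^{-a+\eta},\qquad\Psi_t\le t^{-3\eta},\qquad|f^\star-\bar f_t|\le t^{-3\eta}.\tag{16}$$

Finally, at the point $x$ attaining $\Psi_t$, we have

$$\bar f_t-\mu_t(x)\ge\mathbf E_t(f(\hat x_t)-f(x))_+\ge d_t(x)/\sqrt{2\pi}.$$

Therefore $\sigma_t(\hat x_t)\le\sigma_t(x)+d_t(x)\le3\Psi_t\le3t^{-3\eta}$ eventually.

**Step 2: all late queries are nearly optimal.** Since $\sigma_t(x_t)\le d_t(x_t)+\sigma_t(\hat x_t)$, Lemma 4 and Step 1 imply that eventually

$$\Delta_t(x_t)\le z_td_t(x_t)+t^{-2\eta}.$$

If $d_t(x_t)\ge t^{-2\eta}$ in such a round, then (14) gives

$$r_t\ge t^{-2\eta}\,\mathbf E(\xi-z_t-1)_+\ge t^{-2\eta}\,\Phi(-z_t-2)=t^{-2\eta-a'-o(1)}.$$

For large $t$ this contradicts (16), because $3\eta<a-a'$. So eventually

$$d_t(x_t)<t^{-2\eta},\qquad\Delta_t(x_t)\le(z_t+1)t^{-2\eta},\qquad\sigma_t(x_t)\le4t^{-2\eta}.$$

By a Gaussian tail bound and the Borel–Cantelli lemma, we also have $\mu_t(x_t)-f(x_t)\le2\sqrt{\ln t}\,\sigma_t(x_t)$ eventually. Combining these estimates, eventually

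$$f^\star-f(x_t)=(f^\star-\bar f_t)+r_t+\Delta_t(x_t)+\big(\mu_t(x_t)-f(x_t)\big)\le t^{-\eta}.\tag{17}$$

**Step 3: such queries cannot identify $f$.** A continuous GP on a compact metric space, whose differences at distinct points have positive variance, almost surely has a unique maximizer $x^\star$ [Kim and Pollard, 1990, Lemma 2.6]. For each prior, we find a nonconstant $u$ in the RKHS with $\sum_tu(x_t)^2<\infty$.

- Under (F), (17) implies that $x_t=x^\star$ eventually. The RKHS contains all functions, so take $u$ to be the indicator of another point.
- Under (Mat), (17) implies that $x_t\to x^\star$. The RKHS is a Sobolev space, so take a nonzero smooth $u$ that vanishes near $x^\star$.
- Under (SE), $f$ is almost surely the restriction of an entire function. Łojasiewicz's inequality states that if two continuous subanalytic functions on a compact subanalytic set have the same zeros, then each dominates a constant times a power of the other in absolute value [Bierstone and Milman, 1988, Theorem 6.4]. Hence $f^\star-f(x)\ge c\|x-x^\star\|^\beta$ on $\mathcal X$ for some $c,\beta>0$. By (17), $\|x_t-x^\star\|=O(t^{-\eta/\beta})$. Take $u(x)=\|x-x^\star\|^{2j}e^{-\|x\|^2/2\ell^2}$ with an integer $j>\beta/\eta$. This function lies in the RKHS by (13).

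Lemma 5 holds simultaneously for all $u$, so $u$ may depend on the outcome. Since $r(T)\to0$, we have a contradiction in each case. ∎

*Proof of Theorem 4(b).* Suppose that $r(T)\to0$. Applying Lemma 5 to indicators shows that almost surely every point is queried infinitely often. Hence $\sigma_t\to0$, and $\mu_t\to f$ by martingale convergence.

Let $x$ be a suboptimal point. For each fixed $z$, the probability in (15) is at most

$$\Phi\Big(\frac{\mu_t(x)+z\sigma_t(x)-\mu_t(x^\star)}{\sigma_t(x^\star)}\Big),$$

which tends to zero. Since $z$ is arbitrary, $\alpha_t(x)\to0$.

On the other hand, for $z=\sqrt{2\ln|\mathcal X|}$, a union bound gives $\mathbf P_t(f^\star\le U_t(z))\ge1/2$. So in every round, the point attaining $U_t(z)$ has acquisition value at least $g(z)/2$. Thus $x$ is queried only finitely often, a contradiction.

Since $r(T)$ is nonincreasing, $\inf_Tr(T)>0$. The claim about $R(T)$ follows from (1). ∎

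*Proof of Lemma 4.* Choose $c\in(1/M+\vartheta,a')$, and let $z_t^\circ=\sqrt{2c\ln t}$. By (5),

$$g(z_t^\circ)=t^{-c+o(1)},\qquad g(z_t)=t^{-a'+o(1)}.$$

Lemma 1 with $T=t$ and Gaussian concentration give, uniformly over histories,

$$\mathbf P_t\big(f^\star>U_t(z_t^\circ)\big)\le N_te^{-(z_t^\circ-1)^2/2}=t^{\vartheta-c+o(1)}.\tag{18}$$

Every sample that is at most $U_t(z_t^\circ)$ gives score at least $g(z_t^\circ)$ to the point attaining $U_t(z_t^\circ)$. Put $y_t=\mu_t(\hat x_t)-2\sqrt{\ln t}\,\sigma_t(\hat x_t)$, so that $\mathbf P_t(f^\star<y_t)\le t^{-2}$. We must show that eventually

$$y_t\le\mu_t(x_t)+z_t\sigma_t(x_t).\tag{19}$$

First let $M<\infty$, and let $t$ be large. If $Z_t>z_t$, then $\alpha_t(x_t)\le g(z_t)<g(z_t^\circ)/M$, so all samples exceed $U_t(z_t^\circ)$. By (18),

$$\mathbf P(Z_t>z_t)\le t^{-M(c-\vartheta)+o(1)},$$

which is summable because $M(c-\vartheta)>1$. Also, $\mathbf P(Y_t<y_t)\le Mt^{-2}$. By the Borel–Cantelli lemma, eventually $y_t\le Y_t\le\mu_t(x_t)+z_t\sigma_t(x_t)$.

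Now let $M=\infty$. For large $t$, (18) gives $\alpha_t(x_t)\ge g(z_t^\circ)/2$. Applying (15) with $z=z_t$, we obtain

$$\mathbf P_t\big(f^\star\le\mu_t(x_t)+z_t\sigma_t(x_t)\big)\ge t^{-2c+o(1)}>t^{-2}\ge\mathbf P_t(f^\star<y_t).$$

This forces (19). ∎

*Proof of Lemma 5.* The nonnegative supermartingale $r_t$ has mean tending to zero, so $r_t\to0$ almost surely. Also, $\sup_t\sup_x|\mu_t(x)|\le\sup_t\mathbf E_t\sup|f|<\infty$ almost surely. Fix an outcome with both properties.

Suppose that $u(x)=\langle\theta,k_x\rangle$ is nonconstant and that

$$A^2:=\|\theta\|^2+\frac1\lambda\sum_su(x_s)^2<\infty.$$

Then $\|\Sigma_t^{-1/2}\theta\|\le A$ for all $t$. The Cauchy–Schwarz inequality gives $|u(x)-u(\hat x_t)|\le A\,d_t(x)$ for all $x$.

Choose two points at which the values of $u$ differ by some $2\delta>0$. In every round, one of them has $d_t(x)\ge\delta/A$, while $\Delta_t(x)$ is bounded uniformly in $t$. The right side of (14) is positive when $d_t(x)>0$, increasing in $d_t(x)$, and decreasing in $\Delta_t(x)$. So $r_t$ is bounded away from zero, a contradiction. ∎

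## F The Regret Bound for Noise-Aware Scores

This appendix proves Theorem 5. Fix a large $T$ and a round $t\le T$. Put

$$z(x)=\frac{Y_t-\mu_t(x)}{\sigma_t(x)},\qquad A_t=\kappa\sqrt M\,\sigma_t(x_t).$$

For every $x$, admissibility and noise-awareness give

$$\frac{\sigma_t(x)^2e^{-z(x)_+^2}}{\kappa M}\le\alpha_t(x)\le\alpha_t(x_t)\le\kappa\sigma_t(x_t)^2.$$

Rearranging,

$$\sigma_t(x)\le A_te^{z(x)_+^2/2}.\tag{20}$$

Take the partition of Lemma 1. With the notation of Appendix B, let $E$ be the event that $\zeta_t\le b$ and $\zeta_t^f\le b$.

Suppose that $E$ holds and $f^\star>Y_t$, and let $C$ be the cell containing a maximizer $x^\star$ of $f$. Then $-b\le z(x^\star)\le\zeta_C\le b$ and $f^\star-Y_t\le2b\sigma_t(x^\star)$. By (20),

$$(f^\star-Y_t)_+\mathbf 1_E\le2bA_t\sum_Ce^{(\zeta_C)_+^2/2}\,\mathbf 1\{\zeta_C\le b\}.\tag{21}$$

Lemma 1 and Gaussian concentration give $\mathbf P_t(\zeta_C>z)\le\exp(-z^2/2+z/\ln T)$ for all $z\ge0$. Therefore

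$$\mathbf E_t\Big[e^{(\zeta_C)_+^2/2}\,\mathbf 1\{\zeta_C\le b\}\Big]\le1+\int_0^bze^{z^2/2}\,\mathbf P_t(\zeta_C>z)\,dz\le1+\frac{b^2}2e^{b/\ln T}=O(b^2).$$

Given the history, $A_t$ depends only on the samples and each $\zeta_C$ depends only on $f$. So $A_t$ is independent of the sum in (21).

Off $E$, we use $f^\star-Y_t\le\zeta_t^f+\zeta_t$. By (7), this contributes $O(b/T^2)$ in expectation. Altogether,

$$\mathbf E_t[f^\star-Y_t]\le O\big(N_Tb^3\sqrt M\big)\,\mathbf E_t\sigma_t(x_t)+O(b/T^2).$$

By (7) and (10), we also have

$$\mathbf E_t[Y_t-\mu_t(x_t)]\le B\,\mathbf E_t\sigma_t(x_t)+2T^{-2}.$$

Add the last two bounds and sum over $t$. Since $\mathbf Ef(x_t)=\mathbf E\mu_t(x_t)$ and $\sum_t\sigma_t(x_t)\le\sqrt{TV_T}$, we conclude that $R(T)=O(N_TB^3\sqrt{MTV_T})$. Under (F) and (SE), each of $N_T$, $B$ and $V_T$ is at most polylogarithmic in $T$. ∎
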